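# Central Limit Theorems for Local Polynomial Backfitting Estimators under Piecewise Smooth Concurvity

Claude

*Autonomous unpublished manuscript*

Marginal standard errors for additive models rest on the asymptotic independence of backfitting estimators, which has been established for predictors that satisfy no exact additive relation. The estimators can still exist when there is such a relation, as when a threshold in one predictor decides the range of another. We derive their limiting distribution in this case. We assume piecewise smooth relations, bounded pairwise densities, positive Lipschitz marginal densities on compact supports, and nonsingularity of an explicit matrix. If every relation has a jump, the usual diagonal covariance acquires an extra term, the bias for odd degree generally loses one power of the bandwidth, and bandwidths of order $n^{-2/3}$ can be too small for consistency. If a relation is smooth, the degree is odd and the bandwidths are not too small, the leading stochastic term is of larger order and comes from the observations at the ends of the predictors' ranges.

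AMS subject classifications: primary 62G08; secondary 62E20.

Key words and phrases: additive models; concurvity; kernel smoothing; limiting distribution; standard errors; threshold designs.

## 1. INTRODUCTION

Additive models are often fitted to predictors that are linked by a rule. Consider

$$E(\texttt{outcome}\mid\texttt{score},\texttt{dose})=\alpha+m_1(\texttt{score})+m_2(\texttt{dose}),$$

in a study where patients scoring below a cut-off receive doses from the lower half of a range and all others receive doses from the upper half. A step function of `score` then equals a step function of `dose`. Such an additive relation among the predictors is called *concurvity*. Here the data determine $m_1$ and $m_2$ only because these functions are continuous. What does backfitting do with such data?

Opsomer and Ruppert (1997) and Opsomer (2000) obtained the bias and variance of local polynomial backfitting estimators for weakly dependent predictors. Wand (1999) gave a joint central limit theorem with a diagonal covariance matrix, and pointed out that it supports the marginal standard errors of Chambers and Hastie (1991). His statement supposes that the backfitting equations have a unique solution. It lists no restriction on dependence, although one enters through the lemmas used in the proof. Xia (2009) considered bivariate local constant backfitting with no such restriction, and suggested that the usual asymptotics follow once the algorithm converges. The limit theorems of Mammen, Linton, and Nielsen (1999) for smooth backfitting, and of Lee, Mammen, and Park (2010) for ordinary and smooth quantile backfitting, take the design density to be positive on a rectangle. This excludes concurvity.

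In this paper we find the limiting distribution when piecewise smooth concurvity holds exactly, or holds for all but a vanishing fraction of the sample. We know of no earlier limit law for backfitting in this setting. It turns out that existence of the estimators does not imply their asymptotic independence. Take the example above with uniform marginals, constant error variance and local linear smoothers with the Epanechnikov kernel and a common bandwidth $h$. The variance of each component is then asymptotically at least $107/63$ times the marginal value, however far the evaluation point is from the cut-off. The bias is in general of order $h$ rather than $h^2$.

Several ingredients have precedents. Step function concurvity is discussed by Buja (1990). Eubank and Speckman (1994) and Porter (2003) estimate a jump by treating it as the parametric part of a partially linear model, and backfitting does something similar implicitly. The extra bias is related to that found in partially linear models by Rice (1986) and Speckman (1988). Jiang, Fan, and Fan (2010) treat a different degeneracy, two nearly equal predictors, by replacing backfitting with another estimator.

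The estimators and designs are defined in Section 2. The theorems and examples are in Section 3, and the Appendix contains the assumptions and proofs.

## 2. BACKFITTING ESTIMATORS AND CONCURVITY

We observe independent and identically distributed pairs $(X_i,Y_i)$, $1\le i\le n$, with $X_i=(X_{1i},\dots,X_{di})$ and

$$Y_i=\alpha+\sum_{j=1}^d m_j(X_{ji})+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i)=0,\qquad E\,m_j(X_{ji})=0 .$$

Put $v(X_i)=\operatorname{Var}(Y_i\mid X_i)$ and $\mathcal X=(X_1,\dots,X_n)$. The density of $X_{ji}$ is $f_j$ and its support is $\mathcal I_j$.

Let $s_j(x)$ be the vector of weights of the $p$th degree local polynomial fit at $x$ on the $j$th predictor, with kernel $K$ and bandwidth $h_j=c_jh$. Let $S_j$ have rows $s_j(X_{ji})^{\mathsf T}$, and put $C=I-n^{-1}\mathbf 1\mathbf 1^{\mathsf T}$ and $S_j^*=CS_j$. The backfitting estimators (Buja, Hastie, and Tibshirani, 1989) are

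$$\begin{bmatrix}\hat m_1\\ \vdots\\ \hat m_d\end{bmatrix}=M^{-1}SY,\qquad
M=\begin{bmatrix}I&S_1^*&\cdots&S_1^*\\ S_2^*&I&\cdots&S_2^*\\ \vdots&&\ddots&\vdots\\ S_d^*&S_d^*&\cdots&I\end{bmatrix},\qquad
S=\begin{bmatrix}S_1^*\\ \vdots\\ S_d^*\end{bmatrix}.\tag{1}$$

They extend to points other than the observations by

$$\hat m_j(x)=s_j^*(x)^{\mathsf T}\Big(Y-\sum_{k\ne j}\hat m_k\Big),\qquad s_j^*(x)^{\mathsf T}=s_j(x)^{\mathsf T}-n^{-1}\mathbf 1^{\mathsf T}S_j .\tag{2}$$

Since rules have exceptions, we take the law of $X_i$ to be $(1-\pi)P_0+\pi P_1$. Here $P_0$ and $P_1$ are fixed laws with marginal densities $f_j$, and $\pi=\pi_n$ satisfies $\pi/h\to\gamma\in[0,\infty)$. The ordinary sampling model is $\pi=0$. We write $E_0$ and $E_1$ for expectation over a vector $U$ with law $P_0$ and $P_1$ respectively.

Let $\mathcal H$ be the Hilbert space of tuples $(g_1,\dots,g_d)$ with $g_j\in L^2(f_j)$ and $\int g_jf_j=0$. The *concurvity space* is

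$$\mathcal N=\Big\{g\in\mathcal H:\ E_0\Big[\sum_j g_j(U_j)\Big]^2=0\Big\}.$$

Under our assumptions the conditional expectation operators between pairs of predictors are Hilbert–Schmidt, so this quadratic form is a compact perturbation of the identity (cf. Breiman and Friedman, 1985). Hence $\mathcal N$ has finite dimension $r$, and the form is at least a positive multiple of $\|g\|^2$ on $\mathcal N^\perp$.

Fix a basis of $\mathcal N$. Collect the $j$th components of its members in $\varphi_j:\mathcal I_j\to\mathbb R^r$, and put $\varphi_+(u)=\sum_j\varphi_j(u_j)$. For $t$ in the interior of $\mathcal I_j$, write $[\varphi_j]_t=\varphi_j(t+)-\varphi_j(t-)$.

## 3. CENTRAL LIMIT THEOREMS

Let $z(u)=(1,u,\dots,u^p)^{\mathsf T}$, $N(s)=\int_{-s}^\infty zz^{\mathsf T}K$ and $N=N(1)$. The equivalent kernels (Ruppert and Wand, 1994) are $K_p(u;s)=e_1^{\mathsf T}N(s)^{-1}z(u)K(u)$ near a boundary and $K_p(u)=K_p(u;1)$ in the interior. Define

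$$\mu=\frac{\int u^{p+1}K_p(u)\,du}{(p+1)!},\qquad \kappa=\int_0^1uK_p(u)\,du,\qquad J(u)=\operatorname{sign}(u)\int_{|u|}^\infty K_p,$$

$$H(u)=1-\int_0^\infty K_p(u-s;s)\,ds,\qquad L(t)=K_p(t)-\int K_p(t+u)\,z(t+u)^{\mathsf T}N^{-1}z(u)K(u)\,du .$$

Lemma 1 shows that $\kappa$, $\int_0^2H^2$ and $\int L^2$ are positive for every $p$.

Let $a_j(t)=f_j(t)E_0\{v(U)\mid U_j=t\}$. Fix $x=(x_1,\dots,x_d)$, where $x_j$ is interior to $\mathcal I_j$ and is not a break point of $a_j$ or $\varphi_j$. Let $\hat m(x)$ and $m(x)$ have entries $\hat m_j(x_j)$ and $m_j(x_j)$, and let $F$ be the $d\times r$ matrix with rows $\varphi_j(x_j)^{\mathsf T}$. Writing $y^{\otimes2}=yy^{\mathsf T}$, with $\sum_t$ running over jump points, put

$$\begin{aligned}
\Sigma&=\operatorname*{diag}_{1\le j\le d}\Big\{\Big(\int K_p^2\Big)\frac{a_j(x_j)}{c_jf_j(x_j)^2}\Big\},\qquad \beta=\mu\sum_jc_j^{p+1}\int\varphi_j\,m_j^{(p+1)}f_j,\\
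D&=\kappa\sum_jc_j\sum_tf_j(t)[\varphi_j]_t^{\otimes2}+\gamma E_1\{\varphi_+(U)^{\otimes2}\},\\
\Omega_0&=\Big(\int_0^2H^2\Big)\sum_jc_j\sum_{t\in\partial\mathcal I_j}a_j(t)\varphi_j(t)^{\otimes2},\\
\Omega_1&=\Omega_0+\Big(\int_0^1J^2\Big)\sum_jc_j\sum_t\{a_j(t-)+a_j(t+)\}[\varphi_j]_t^{\otimes2}+\gamma E_1\{v(U)\varphi_+(U)^{\otimes2}\},\\
\Omega_2&=\Big(\int L^2\Big)\sum_jc_j^{-1}\int_{\mathcal I_j}\varphi_j^{\otimes2}\,a_j/f_j .
\end{aligned}$$

For $\gamma=0$, the matrix $D$ is nonsingular exactly when every nonzero member of $\mathcal N$ has a jump.

**THEOREM 1.** *Assume (A.1)–(A.6) of the Appendix and that $D$ is nonsingular. Then $M$ is invertible with probability tending to one, and*

$$E\{\hat m(x)\mid\mathcal X\}-m(x)=h^p\{FD^{-1}\beta+o_P(1)\}+O_P(n^{-1/2}).\tag{3}$$

*If $(nh^2)^{-1}\to\lambda\in[0,\infty)$, then*

$$(nh)^{1/2}\big[\hat m(x)-E\{\hat m(x)\mid\mathcal X\}\big]\xrightarrow{d}N\big(0,\ \Sigma+FD^{-1}(\Omega_1+\lambda\Omega_2)D^{-1}F^{\mathsf T}\big).\tag{4}$$

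*If $nh^2\to0$, then*

$$nh^{3/2}\big[\hat m(x)-E\{\hat m(x)\mid\mathcal X\}\big]\xrightarrow{d}N\big(0,\ FD^{-1}\Omega_2D^{-1}F^{\mathsf T}\big).\tag{5}$$

The second theorem concerns the subspace $\mathcal N_0$ of members of $\mathcal N$ that have no jumps.

**THEOREM 2.** *Assume (A.1)–(A.6), with $p$ odd, $nh^{p+2}/\log n\to\infty$ and $\pi/h^{p+1}\to\gamma_0\in[0,\infty)$. Suppose that $\mathcal N_0\ne\{0\}$ and that its members have $p+1$ continuous derivatives. Form $\varphi_j$, $F$, $\beta$ and $\Omega_0$ from a basis of $\mathcal N_0$, and suppose that*

$$D_0=\gamma_0E_1\{\varphi_+(U)^{\otimes2}\}-\mu\sum_jc_j^{p+1}\int\varphi_j\,(\varphi_j^{(p+1)})^{\mathsf T}f_j$$

*is nonsingular. Then, with probability tending to one, $\det M$ is nonzero and has the sign of $\det D_0$. Moreover $E\{\hat m(x)\mid\mathcal X\}\to_P m(x)+FD_0^{-1}\beta$, and*

$$(nh^{2p+1})^{1/2}\big[\hat m(x)-E\{\hat m(x)\mid\mathcal X\}\big]\xrightarrow{d}N\big(0,\ FD_0^{-1}\Omega_0(D_0^{-1})^{\mathsf T}F^{\mathsf T}\big).$$

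In both theorems the limits also hold conditionally on $\mathcal X$, in probability, and the normalised conditional covariance matrices converge to those displayed. Exact covariance expressions therefore remain valid.

*Remark 1.* When $r=0$, (4) reduces to the limit of Wand (1999). More generally, suppose that $\pi=0$ and that $P_0$ has a joint density which is positive on a finite union of connected open sets and zero elsewhere. A sum $\sum_j g_j(u_j)$ that vanishes almost everywhere on a box has constant summands there. So $\mathcal N$ consists of step functions, and (A.6) is automatic.

If $D$ is singular, some nonzero member of $\mathcal N$ is constant on every interval of every $\mathcal I_j$. The smoothers reproduce it for small $h$, so $M$ is singular with probability tending to one. Thus, under (A.1)–(A.5), Theorem 1 covers every design of this kind for which the estimators exist with probability tending to one. If each $\mathcal I_j$ is a single interval, $D$ is always nonsingular.

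*Remark 2.* For the example of Section 1, let $P_0$ be uniform on $[0,\frac12]^2\cup[\frac12,1]^2$ and $P_1$ uniform on $[0,1]^2$, with $v\equiv\sigma^2>0$ and $c_1=c_2=1$. Then $\varphi_1(t)=-\varphi_2(t)=\operatorname{sign}(t-\frac12)$. For $x$ inside either square, the covariance matrix in (4) is

$$\sigma^2\Big(\int K_p^2\Big)\begin{bmatrix}1&0\\0&1\end{bmatrix}+\sigma^2\,\frac{16\int_0^1J^2+4\int_0^2H^2+2\gamma+2\lambda\int L^2}{(8\kappa+2\gamma)^2}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

Take $\pi=0$, $p\le1$ and the Epanechnikov kernel. Then $\int K_p^2=3/5$, $\kappa=3/16$ and $\int_0^1J^2=33/560$, so the fraction exceeds $44/105$. The variance exceeds $107/63$ times the marginal value, and the correlation is below $-0.41$. A nominal 95% marginal interval has limiting coverage below 87%, even if the bias is removed.

This design has $\sup|f/(f_1f_2)-1|=1$, where $f$ is the joint density. Opsomer and Ruppert (1997) require this supremum to be less than one, so their strict inequality cannot be made weak. The extra term vanishes as $\gamma\to\infty$, so the transition to independence occurs when the number of exceptions to the rule is of order $nh$.

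*Remark 3.* The discrepancy can be arbitrarily large. With $q$ equal squares along the diagonal and $\pi=0$, use the centred indicators of $\{t>l/q\}$, $1\le l<q$, as the entries of $\varphi_1=-\varphi_2$. Then $D=2\kappa I$, $\Omega_1\ge4\sigma^2(\int_0^1J^2)I$ and $|\varphi_1(x_1)|^2\ge(q^2-1)/(12q)$. As $q$ grows, the limiting coverage tends to zero and the limiting correlation at points of the support tends to $-1$.

For any design, $\mathbf 1^{\mathsf T}F=0$ when $x$ lies in the support of $P_0$. The extra term in (4) then cancels from the fitted sum $\sum_j\hat m_j(x_j)$.

*Remark 4.* Return to Remark 2 with $\pi=0$, $p=1$ and the Epanechnikov kernel. By (3), the leading bias of $\hat m_1(x_1)$ is

$$\frac h{15}\operatorname{sign}(x_1-\tfrac12)\{g'(1)-2g'(\tfrac12)+g'(0)\},\qquad g=m_1-m_2 .$$

Unless this vanishes, the best rate is $n^{-1/3}$, and the customary choice $h\asymp n^{-1/5}$ gives only $n^{-1/5}$. For this design and any $p$, Theorem 1 also shows that, among bandwidths satisfying (A.5), the estimators are consistent if and only if $nh^{3/2}\to\infty$.

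*Remark 5.* Theorem 2 applies when one predictor is the product of two others. Let $(\log U_1,\log U_2)$ be uniform on $\{|t_1|,|t_2|,|t_1+t_2|\le1\}$ under $P_0$, and let $U_3=U_1U_2$. Differentiating an additive relation in $t_1$ and $t_2$, in the sense of distributions, shows that $\mathcal N$ is spanned by $(\log,\log,-\log)$. With $p=1$, $c_j=1$ and $P_1$ the product of the marginals,

$$D_0=\tfrac56(\gamma_0-\gamma_*),\qquad \gamma_*=\tfrac{18}5\,\mu\,E_0\{\log U_1\,\sinh(2\log U_1)\}>0 .$$

The limiting variance is proportional to $(\gamma_0-\gamma_*)^{-2}$. Observations that break the concurvity therefore *increase* it until $\gamma_0$ reaches $\gamma_*$.

For $\gamma_0<\gamma_*$ we also have $\det M<0$ with probability tending to one. One cycle of the backfitting algorithm is a Gauss–Seidel step whose matrix $T$ satisfies $\det(I-T)=\det M$. So $T$ has a real eigenvalue above one, and the algorithm diverges from almost every starting value although (1) exists.

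## APPENDIX

*Assumptions.* "Piecewise" means that there are finitely many break points and that the stated regularity extends to the closure of each piece.

(A.1) The conditional law of $Y_i$ given $X_i$ does not depend on $n$, and $\sup_uE(|\varepsilon_i|^{2+\delta}\mid X_i=u)<\infty$ for some $\delta>0$. Each $a_j$ is piecewise continuous.

(A.2) Each $m_j$ has $p+1$ continuous derivatives on $\mathcal I_j$.

(A.3) Each $\mathcal I_j$ is a finite union of disjoint nondegenerate compact intervals, on which $f_j$ is positive and Lipschitz. Every pair of predictors has a bounded density under $P_0$ and under $P_1$.

(A.4) $K$ is a symmetric Lipschitz density, positive on $(-1,1)$ and zero elsewhere, and $K'$ has bounded variation.

(A.5) The numbers $d$, $p$ and $c_j>0$ are fixed, $h\to0$, $nh\ge n^\eta$ for some $\eta>0$, and $\pi/h\to\gamma<\infty$.

(A.6) Each $\varphi_j$ is piecewise continuously differentiable.

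The theorems do not cover a singular $D_0$, or even $p$ when $D$ is singular.

*Preliminary bounds.* For random quantities, $O$ and $o$ are meant in probability and uniformly over indices and arguments. Put

$$\rho=\{\log n/(nh)\}^{1/2},\qquad\omega=h+\rho^2,\qquad\tau=\{h+(nh)^{-1}\}^{1/2}.$$

These tend to zero, $n^{-1/2}=O(\omega)$ and $\omega=o(\tau)$.

For vectors of length $n$ or $nd$, let $\langle y,y'\rangle=n^{-1}y^{\mathsf T}y'$, $\|y\|_1=n^{-1}\sum|y_i|$, $\|y\|_2^2=\langle y,y\rangle$ and $\|y\|_\infty=\max|y_i|$. Bounds on matrices with $r$ columns apply column by column. Call a matrix *tame* if its absolute row and column sums are $O(1)$. A tame matrix acts boundedly in all three norms, and multiplication by it does not increase the order of the largest entry of another matrix.

A *$j$-window* is the set of $i$ for which $X_{ji}$ lies in a given interval of length $O(h)$. Let $\nu_j$ be the empirical distribution of the $X_{ji}$ minus their true distribution. We use the following index sets:

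- $\Lambda_0$ is the set of $i$ drawn from $P_1$, so that $|\Lambda_0|=O(n\pi)$.
- $\Lambda_j$ is the set of $i$ with $X_{ji}$ within $2h_j$ of an endpoint of $\mathcal I_j$ or a break point of $\varphi_j$.
- $\Lambda_{-k}$ is the union of the $\Lambda_j$ with $0\le j\le d$ and $j\ne k$.

Apply Bernstein's inequality and a union bound over intervals with endpoints on a grid of mesh $1/n$. This shows that $\nu_j$ gives mass $O(h\rho)$ to every interval of length $O(h)$, so windows have $O(nh)$ members. It also shows that windows of different predictors share $O(nh^2+\log n)$ members, and that each window contains $O(nh\pi+\log n)$ members of $\Lambda_0$. Hence $|\Lambda_{-k}|=O(nh)$, and $\Lambda_{-k}$ meets each $k$-window in $O(nh\omega)$ points. Integration by parts gives

$$\Big|\int g\,d\nu_j\Big|=O(h\rho)\,\mathrm{TV}(g)\tag{6}$$

simultaneously for all $g$ supported on an interval of length $O(h)$. Here TV is total variation on $\mathbb R$.

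The entries of $s_j(x)$ are $n^{-1}k_j(x,X_{ji})$, where

$$k_j(x,y)=h_j^{-1}e_1^{\mathsf T}\hat N_j(x)^{-1}(zK)\Big(\frac{y-x}{h_j}\Big),\qquad\hat N_j(x)=\frac1{nh_j}\sum_i(zz^{\mathsf T}K)\Big(\frac{X_{ji}-x}{h_j}\Big).$$

The matrix $N_j=E\hat N_j$ is uniformly positive definite on $\mathcal I_j$. By (6) and (A.4),

$$\hat N_j-N_j=O(\rho),\qquad(\hat N_j-N_j)'=O(\rho/h).\tag{7}$$

Thus $k_j$ is $O(h^{-1})$, has Lipschitz constant $O(h^{-2})$, and vanishes for $|x-y|\ge h_j$. So $S_j$ and $S_j^*$ are tame, and their difference has entries $O(n^{-1})$. The window counts give

$$\text{the entries of }S_j^*S_k^*\text{ are }O\{\omega/(nh)\}\quad\text{for }j\ne k,\tag{8}$$

$$\|S_k^*y\|_\infty+\|S_k^{*\mathsf T}y\|_\infty=O(\omega)\quad\text{if }\|y\|_\infty=O(1)\text{ and }y=0\text{ off }\Lambda_{-k}.\tag{9}$$

The same bounds hold for $s_j^*(x)^{\mathsf T}S_k^*$ and $s_k^*(x)^{\mathsf T}y$ respectively.

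Identify a function of the $j$th predictor with its vector of sample values. If $g$ has $p+1$ continuous derivatives, Taylor's theorem shows that $s_j(x)^{\mathsf T}g-g(x)=O(h^{p+1})$ on $\mathcal I_j$. At distance more than $h_j$ from $\partial\mathcal I_j$,

$$s_j(x)^{\mathsf T}g-g(x)=\mu h_j^{p+1}g^{(p+1)}(x)+o(h^{p+1}).\tag{10}$$

Let $\Phi_j$ be the $n\times r$ matrix obtained by centring the columns of the matrix with rows $\varphi_j(X_{ji})^{\mathsf T}$. Stack the $\Phi_j$ to form $\Phi$. The matrix $\Gamma=\langle\Phi,\Phi\rangle$ has a positive definite limit, so the projection $\Pi_0y=\Phi\Gamma^{-1}\langle\Phi,y\rangle$ has entries $O(n^{-1})$.

The plan is to invert $M+\Pi_0$ and recover $M^{-1}$ from an $r\times r$ matrix. That matrix is $O(h)$, so it must be evaluated with error $o(h)$.

**LEMMA 1.** *The constants $\kappa$, $\int_0^2H^2$ and $\int L^2$ are positive.*

*Proof.* Let $q=\lfloor p/2\rfloor$. The $K$-weighted least squares approximation of degree $p$ to $|u|$ has the form $g(u^2)$, with $g$ of degree at most $q$, and $2\kappa=g(0)$. The error $u-g(u^2)$ is $K$-orthogonal on $(0,1)$ to $1,u^2,\dots,u^{2q}$, so it has at least $q+1$ positive zeros. It has at most $q+2$ nonzero coefficients. By Descartes' rule all of these are present and alternate in sign. The coefficient of $u$ is positive, so $g(0)>0$.

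Let $o_l$ be the orthonormal polynomials for $K$. By the Christoffel–Darboux formula and parity, $z(1)^{\mathsf T}N^{-1}z(-1)$ is a nonzero multiple of $o_p(1)o_{p+1}(1)$, which is nonzero. Also $K_p$ has a constant nonzero sign just inside $\pm1$. For $t$ just below 2 we have $K_p(t)=0$, and the integrand defining $L(t)$ has a constant nonzero sign on $-1<u<1-t$. Hence $L(t)\ne0$. The same reasoning applies, for $u$ just below 2, to

$$H(u)=-\int_{u-1}^1\int_{-1}^{-s}K_p(y)\,z(y)^{\mathsf T}N(s)^{-1}z(u-s)K(u-s)\,dy\,ds,$$

which follows from $N(s)^{-1}-N^{-1}=N^{-1}\{N-N(s)\}N(s)^{-1}$. ∎

**LEMMA 2.** *Put $Q=M+\Pi_0-I$. With probability tending to one, $\det(I+Q)>0$. The inverse $R=(I+Q)^{-1}$ is tame.*

*Proof.* Matrix error terms in this proof are in the spectral norm unless entries are mentioned. Put $\theta=(nh)^{-1/3}$ and $\theta_*=\theta(\log n)^{1/2}$. Divide each $\mathcal I_j$ into bins of length between $\theta h$ and $2\theta h$. Let $\Pi_j$ be the orthogonal projection onto centred vectors that are constant on the bins of the $j$th predictor. The Lipschitz bound on $k_j$ and the identity $S_j^*\mathbf 1=0$ give

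$$\Pi_jS_j^*=S_j^*+O(\theta),\qquad S_j^*\Pi_j=S_j^*+O(\theta).\tag{11}$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centred symmetric $l\times l$ matrices $\Xi_i$ with $\|\Xi_i\|\le b$ and $\|\sum E\Xi_i^2\|\le s^2$, it gives

$$P\Big(\Big\|\sum\Xi_i\Big\|\ge t\Big)\le2l\exp\{-t^2/(2s^2+2bt/3)\}.$$

Let $V_i$ list the bin indicators of all coordinates of $X_i$, each scaled to have unit second moment. Then $|V_i|^2=O\{(\theta h)^{-1}\}$ and $\|EV_i^{\otimes2}\|\le d$. Since $n\theta h=\theta^{-2}$,

$$n^{-1}\sum_iV_i^{\otimes2}=EV_1^{\otimes2}+O(\theta_*).\tag{12}$$

Expressing the projections through these indicators, we obtain, for $j\ne k$,

$$\Pi_j\Pi_k=G_{jk}+O(\theta_*),\qquad(G_{jk})_{il}=n^{-1}\bar g_{jk}(X_{ji},X_{kl}).\tag{13}$$

Here $\bar g_{jk}+1$ is, on each product of two bins, the ratio of its probability to the product of the marginal probabilities.

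The functions $\bar g_{jk}$ are uniformly bounded and converge in $L^2$. If $\bar g_{jk}$ is replaced by a fixed continuous function $g$, then $(I-S_j)G_{jk}$ has entries $o(n^{-1})$. The expected squared Frobenius norm of the change in $G_{jk}$ is $\iint(\bar g_{jk}-g)^2f_jf_k+O(n^{-1})$, whose limit can be made arbitrarily small. Hence $(I-S_j)G_{jk}=o(1)$, and (11) and (13) give $S_j^*\Pi_k=\Pi_j\Pi_k+o(1)$.

Let $\Pi=\operatorname{diag}(\Pi_1,\dots,\Pi_d)$. Approximating $\varphi_j$ by step functions shows that $\Pi\Pi_0=\Pi_0+o(1)$, so $\Pi Q=Q+o(1)$. Relative to the range of $\Pi$ and its orthogonal complement, therefore,

$$I+Q=\begin{bmatrix}W&O(1)\\0&I\end{bmatrix}+o(1),$$

where $W$ is symmetric and $\langle y,Wy\rangle=\|\sum_jy_j\|_2^2+\|\Pi_0y\|_2^2$.

A unit vector $y$ in the range of $\Pi$ consists of the values of step functions $g_j$. By (12), their means are $o(1)$, their squared $L^2(f_j)$ norms sum to $1+o(1)$, and

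$$\langle y,Wy\rangle=E_0\Big[\sum_jg_j(U_j)\Big]^2+\|\text{projection of }g\text{ on }\mathcal N\|^2+o(1).$$

This is bounded away from zero, by Section 2. The block triangular matrix thus has positive determinant and an $O(1)$ inverse. Both properties survive an $o(1)$ perturbation.

It remains to prove tameness. Apart from terms containing $\Pi_0$, the blocks of $Q^2$ are sums of products $S_j^*S_k^*=S_j^*G_{jk}S_k^*+O(\theta_*)$ with $j\ne k$. So $Q^2=G+\mathcal E$, where $G$ has entries $O(n^{-1})$, and $\mathcal E$ is tame with spectral norm $O(\theta_*)$. By (A.5) there is a fixed $l$ with $\theta_*^l=O(n^{-1})$. Expanding $(G+\mathcal E)^l$ shows that $Q^{2l}$ has entries $O(n^{-1})$. In

$$R=\sum_{i=0}^{4l-1}(-Q)^i+Q^{2l}RQ^{2l},$$

the sum is tame, and the last term has entries $O(n^{-1})$ by the Cauchy–Schwarz inequality. ∎

Next put $A_j=(I-S_j^*)\Phi_j$ and $B_j=(I-S_j)^{\mathsf T}\Phi_j$, and define

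$$\xi_j(y)=\sum_t[\varphi_j]_tJ\Big(\frac{y-t}{h_j}\Big)+\sum_{t\in\partial\mathcal I_j}\varphi_j(t)H\Big(\frac{|y-t|}{h_j}\Big),$$

$$Z_j(y)=\frac1{h_j}\int L\Big(\frac{u-y}{h_j}\Big)\nu_j(du),\qquad\zeta_j=-\frac{\varphi_jZ_j}{f_j}.$$

By (6), $\zeta_j=O(\rho)$.

**LEMMA 3.** (a) *The $i$th row of $A_j$ is $\sum_t[\varphi_j]_t^{\mathsf T}J\{(X_{ji}-t)/h_j\}$, with error $o(1)$ on $\Lambda_j$ and $o(h)$ elsewhere.*

(b) *The $i$th row of $B_j$ is $(\xi_j+\zeta_j)(X_{ji})^{\mathsf T}$, with error $o(1)$ on $\Lambda_j$ and $O(\omega)$ elsewhere.*

*Proof.* (a) Off $\Lambda_j$, a first order Taylor expansion and $\int uK_p=0$ give $(I-S_j)\Phi_j=o(h)$. On $\Lambda_j$, write $\varphi_j$ as a Lipschitz function plus steps. The Lipschitz part contributes $O(h)$. By (6) and (7), a unit step at $t$ contributes $J\{(X_{ji}-t)/h_j\}+O(h+\rho)$. Since $J$ is odd, the column means are $o(h)$, so centring does not affect the result.

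(b) The centring of $\Phi_j$ contributes $O(n^{-1/2})=O(\omega)$. We must therefore evaluate $\varphi_j(y)-n^{-1}\sum_l\varphi_j(X_{jl})k_j(X_{jl},y)$ at $y=X_{ji}$. Let $k_j^0$ be $k_j$ with $N_j$ in place of $\hat N_j$. Integrating over the first argument, the average equals

$$\int\varphi_jk_j^0f_j+\int\varphi_jk_j^0\,d\nu_j+\int\varphi_j(k_j-k_j^0)f_j+\int\varphi_j(k_j-k_j^0)\,d\nu_j .\tag{14}$$

The last three terms are $O(\rho)$ by (6) and (7). In the interior, $N_j(x)=f_j(x)N+O(h)$. At distance $sh_j$ from a left endpoint, $N_j(x)=f_j(x)N(s)+O(h)$, and right endpoints follow by reflection. Hence the first term is $\varphi_j(y)-\xi_j(y)+O(h)$. This proves the claim on $\Lambda_j$.

Now let $i\notin\Lambda_j$. For $|x-y|\le h_j$, both $\varphi_j(x)-\varphi_j(y)$ and $N_j(x)-f_j(y)N$ are $O(h)$, with bounded derivatives in $x$. By (6), the second term of (14) is

$$\frac{\varphi_j(y)}{h_jf_j(y)}\int K_p\Big(\frac{u-y}{h_j}\Big)\nu_j(du)+O(h\rho).$$

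Since $\hat N_j^{-1}-N_j^{-1}=-N_j^{-1}(\hat N_j-N_j)N_j^{-1}+O(\rho^2)$, the third term is

$$-\frac{\varphi_j(y)}{f_j(y)}\int e_1^{\mathsf T}N^{-1}\,(\hat N_j-N_j)(y-h_ju)\,N^{-1}z(u)K(u)\,du+O(\rho^2+h\rho).$$

Write $\hat N_j-N_j$ as an integral against $\nu_j$ and interchange the integrals. The two leading terms then sum to $-\zeta_j(y)$. The integrand in the fourth term has total variation $O(\rho/h)$ by (7), so that term is $O(\rho^2)$. ∎

**LEMMA 4.** *We have*

$$n^{-1}\sum_iv(X_i)\Big\{\sum_j\zeta_j(X_{ji})\Big\}^{\otimes2}=(nh)^{-1}\{\Omega_2+o(1)\},$$

*and $\|S_k^{*\mathsf T}\zeta_j\|_2=o\{(nh)^{-1/2}\}$ for $k\ne j$.*

*Proof.* Put $\tilde Z_{ji}=(nh_j)^{1/2}Z_j(X_{ji})$ and condition on $X_1,X_2$. For $i\le2$, the variable $\tilde Z_{ji}$ is a constant of order $(nh)^{-1/2}$ plus a sum of $n-2$ independent centred terms, each of order $(nh)^{-1/2}$. Its conditional variance is uniformly bounded, and tends to $f_j(X_{ji})\int L^2$ when $X_{ji}$ is interior. Its higher moments are uniformly bounded by Rosenthal's inequality. By (A.3), the conditional covariance of $\tilde Z_{ji}$ and $\tilde Z_{ki'}$ is $O(h)$, unless $j=k$ and $|X_{ji}-X_{ji'}|\le4h_j$.

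For almost all conditioning values, these $2d$ variables therefore converge, with all moments, to independent centred normal variables. Let $g$ be bounded. Computing the first two moments by dominated convergence gives

$$n^{-1}\sum_ig(X_i)\tilde Z_{ji}\tilde Z_{ki}\to_P1(j=k)\Big(\int L^2\Big)E_0\{g(U)f_j(U_j)\}.$$

This proves the first claim.

For the second, let $y_i=g(X_i)\tilde Z_{ji}$, so that $\|y\|_2=O(1)$. By (12), every bin holds at least a constant multiple of $n\theta h$ observations. Hence $\|\Pi_ky\|_2^2$ is at most $O(1)$ times the nonnegative variable

$$(n^2\theta h)^{-1}\sum_{i,l}y_iy_l\,1(X_{ki},X_{kl}\text{ lie in the same bin}).$$

The diagonal terms contribute $O(\theta^2)$ to its expectation. For the others,

$$|E(y_1y_2\mid X_1,X_2)|\le\text{const}\cdot\{1(|X_{j1}-X_{j2}|\le4h_j)+\tau^2\}.$$

Two observations share a $k$-bin with probability $O(\theta h)$. They do so while also being this close in the $j$th predictor with probability $O(\theta h^2)$. The expectation is therefore $O(\theta^2+\tau^2)$. So $\|\Pi_ky\|_2=o(1)$, and (11) gives $\|S_k^{*\mathsf T}y\|_2=o(1)$. ∎

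*Proof of Theorem 1.*

*Step 1: reduction to $r$ dimensions.* Since $R=(M+\Pi_0)^{-1}$ and $\Pi_0\Phi=\Phi$,

$$R\Phi=\Phi-RM\Phi,\qquad\langle\Phi,Ry\rangle=\langle\Phi,y\rangle-\langle M^{\mathsf T}\Phi,Ry\rangle .\tag{15}$$

Put $D_n=\Gamma-\langle\Phi,R\Phi\rangle=\langle\Phi,RM\Phi\rangle$. The determinant lemma and the Woodbury formula give

$$\det M=\frac{\det(I+Q)\det D_n}{\det\Gamma},\qquad M^{-1}y=Ry+R\Phi D_n^{-1}\langle\Phi,Ry\rangle,\tag{16}$$

the second whenever $D_n$ is invertible. With $\Delta=\sum_j\Phi_j$, direct multiplication gives

$$(M\Phi)_k=A_k+S_k^*\Delta,\qquad(M^{\mathsf T}\Phi)_k=\Delta-\sum_{j\ne k}B_j,\qquad S^{\mathsf T}\Phi=\Delta-\sum_jB_j .\tag{17}$$

Almost surely $\varphi_+(X_i)=0$ off $\Lambda_0$. So $\Delta$ is $O(1)$ on $\Lambda_0$ and $O(\pi)$ elsewhere, and the window counts give

$$\|S_k^*\Delta\|_\infty=O(\pi+\rho^2).\tag{18}$$

By Lemma 3, $(M^{\mathsf T}\Phi)_k$ is $O(1)$ on $\Lambda_{-k}$ and $O(h+\rho)$ elsewhere. In particular $\|M^{\mathsf T}\Phi\|_1=o(1)$, so (15) yields

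$$\langle\Phi,Ry\rangle=\langle\Phi,y\rangle+o(\|y\|_\infty).\tag{19}$$

*Step 2: the matrix $D_n$.* By Lemma 3 and tameness, $\|M\Phi\|_1$ and $\|RM\Phi\|_1$ are $O(h)$. By (9) and (18), $\|QM\Phi\|_\infty=O(\omega)$. Since $R=I-RQ$,

$$(RM\Phi)_k\text{ is }O(1)\text{ on }\Lambda_k\text{ and }O(\omega)\text{ elsewhere.}\tag{20}$$

Consider the $k$th block of $\langle M^{\mathsf T}\Phi,RM\Phi\rangle$. The indices in $\Lambda_{-k}\cap\Lambda_k$ contribute $O(h\omega)$, and so do those in $\Lambda_{-k}\setminus\Lambda_k$. The rest contribute $O(h+\rho)\|RM\Phi\|_1$. All three amounts are $o(h)$. Thus, by (15) and (17),

$$D_n=\langle\Phi,M\Phi\rangle+o(h),\qquad\langle\Phi,M\Phi\rangle=\sum_j\langle\Phi_j,A_j\rangle+\langle\Delta,\Delta\rangle-\sum_j\langle B_j,\Delta\rangle .\tag{21}$$

Since $J$ is odd and $\int_0^1J=\kappa$, Lemma 3(a) and (6) give

$$\langle\Phi_j,A_j\rangle=\kappa h_j\sum_tf_j(t)[\varphi_j]_t^{\otimes2}+o(h).$$

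Chebyshev's inequality and $|\Lambda_j\cap\Lambda_0|=O(nh\pi+\log n)$ give

$$\langle\Delta,\Delta\rangle=\pi E_1\{\varphi_+(U)^{\otimes2}\}+O\{(\pi/n)^{1/2}+\pi^2\},\qquad\langle B_j,\Delta\rangle=O\{\pi(h+\rho)+h\rho^2\}.\tag{22}$$

Therefore

$$D_n=h\{D+o(1)\}.\tag{23}$$

When $D$ is nonsingular, (16) shows that $M$ is invertible with probability tending to one.

*Step 3: the noise in the directions of $\mathcal N$.* Write $\langle\Phi,RS\varepsilon\rangle=\langle w,\varepsilon\rangle$, where $w=S^{\mathsf T}R^{\mathsf T}\Phi$. With $y=M^{\mathsf T}\Phi$, (15) and $R=I-QR$ give

$$w=S^{\mathsf T}\Phi-S^{\mathsf T}y+S^{\mathsf T}R^{\mathsf T}Q^{\mathsf T}y .$$

Both $S^{\mathsf T}y$ and the blocks of $Q^{\mathsf T}y-\Pi_0y$ are sums of terms $S_k^{*\mathsf T}y_k$. Also $\|\Pi_0y\|_2=O(h)$, since $\langle\Phi,M\Phi\rangle=O(h)$.

By Lemma 3(b), $y_k=y_k'-\sum_{j\ne k}\zeta_j+O(\omega)$, where $y_k'$ is bounded and vanishes off $\Lambda_{-k}$. By (9),

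$$\|S_k^{*\mathsf T}y_k'\|_2^2\le\|S_k^{*\mathsf T}y_k'\|_\infty\|S_k^{*\mathsf T}y_k'\|_1=O(\omega h).$$

With Lemma 4 this gives $\|S_k^{*\mathsf T}y_k\|_2=o(\tau)$, and hence $\|w-S^{\mathsf T}\Phi\|_2=o(\tau)$. By (17) and Lemma 3(b), $\|w-\tilde w\|_2=o(\tau)$, where

$$\tilde w_i=\Big\{\varphi_+(X_i)-\sum_j\xi_j(X_{ji})\Big\}-\sum_j\zeta_j(X_{ji}).$$

The term in braces is a bounded function of $X_i$ that is nonzero with probability $O(h)$. Any two of its $d+1$ summands are simultaneously nonzero with probability $O(h^2)$. Its $v$-weighted second moment is therefore $h\Omega_1+o(h)$, and the corresponding sample average has standard deviation $O\{(h/n)^{1/2}\}=o(h)$. Its average product with $v\zeta_j$ is $O(h\rho)$. By Lemma 4,

$$n^{-1}\sum_iv(X_i)\tilde w_i^{\otimes2}=h\Omega_1+(nh)^{-1}\Omega_2+o(\tau^2).\tag{24}$$

*Step 4: evaluation at $x$.* Let $b$ have blocks $C(S_k-I)m_k$. By (1), the vector with blocks $\hat m_k-Cm_k$ is $M^{-1}(b+S\varepsilon)$. Put $\ell_j(y)=-s_j^*(x_j)^{\mathsf T}\sum_{k\ne j}y_k$. Then (2) and (16) give

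$$\hat m_j(x_j)=s_j^*(x_j)^{\mathsf T}(m_j+\varepsilon)+\ell_j(Rb)+\ell_j(RS\varepsilon)+\ell_j(R\Phi)D_n^{-1}\{\langle\Phi,Rb\rangle+\langle w,\varepsilon\rangle\}.$$

By (9), (15) and (20),

$$\ell_j(R\Phi)=s_j^*(x_j)^{\mathsf T}(\Phi_j-\Delta)+O(\omega)=\varphi_j(x_j)^{\mathsf T}+o(1).$$

Next, $\|b\|_\infty=O(h^{p+1})$, so $\ell_j(Rb)=O(h^{p+1})$. By (10) and (19), $\langle\Phi,Rb\rangle=h^{p+1}\{\beta+o(1)\}$. The sample mean of $m_j$ is $O(n^{-1/2})$. Hence

$$E\{\hat m(x)\mid\mathcal X\}=m(x)+\{F+o(1)\}h^{p+1}D_n^{-1}\{\beta+o(1)\}+O(h^{p+1}+n^{-1/2}).\tag{25}$$

With (23), this proves (3).

Since $RS=S-RQS$, (8) shows that the coefficients of the linear form $\ell_j(RS\varepsilon)$ are $O\{\omega/(nh)\}$. Their absolute sum is $O(1)$, so their sum of squares is $o\{(nh)^{-1}\}$. The same is true of $s_j^*(x_j)-s_j(x_j)$. Therefore

$$\hat m(x)-E\{\hat m(x)\mid\mathcal X\}=\big[s_j(x_j)^{\mathsf T}\varepsilon\big]_{j\le d}+\{F+o(1)\}D_n^{-1}\langle w,\varepsilon\rangle+r_n,\tag{26}$$

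where the $o(1)$ term depends only on $\mathcal X$, and $E(|r_n|^2\mid\mathcal X)=o\{(nh)^{-1}\}$.

Given $\mathcal X$, consider the linear forms $(nh)^{1/2}s_j(x_j)^{\mathsf T}\varepsilon$, $1\le j\le d$, and $n^{1/2}\tau^{-1}\langle\tilde w,\varepsilon\rangle$. Replacing $w$ by $\tilde w$ in the last of these causes an error of conditional variance $o(1)$. The covariance matrix of the first $d$ forms tends to $\Sigma$, by (7), Chebyshev's inequality and the window counts. That of the last is $\tau^{-2}$ times (24). The window at $x_j$ eventually misses $\Lambda_j$, so the cross-covariances are

$$h^{1/2}\tau^{-1}\sum_is_j(x_j)_i\,v(X_i)\,\tilde w_i=O(\omega+\rho).$$

All coefficients of these forms are $O\{(nh)^{-1/2}\}$ and have bounded sums of squares. Liapounov's condition thus follows from (A.1), and the Cramér–Wold device gives joint asymptotic normality, conditionally and hence unconditionally.

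By (23) and (24), the second term of (26) has conditional covariance matrix

$$FD^{-1}\Big(\frac{\Omega_1}{nh}+\frac{\Omega_2}{n^2h^3}\Big)D^{-1}F^{\mathsf T}+o\Big(\frac1{nh}+\frac1{n^2h^3}\Big).$$

This gives (4) and (5). ∎

*Proof of Theorem 2.* Here $\gamma=0$ and $nh^2\to\infty$. Choose a basis of $\mathcal N$ whose last members are the given basis of $\mathcal N_0$. Equations (15)–(24) did not use the nonsingularity of $D$, and (25) and (26) need only that of $D_n$. Now $D=\operatorname{diag}(D_1,0)$, where $D_1$ is positive definite by Lemma 1.

We have $\pi+\rho^2=O(h^{p+1})$. By Taylor's theorem, (17) and (18), the columns of $M\Phi$ belonging to $\mathcal N_0$ are uniformly $O(h^{p+1})$. By (19), the corresponding columns of $D_n$ equal those of $\langle\Phi,M\Phi\rangle$ up to $o(h^{p+1})$.

Evaluate the $\mathcal N_0$ block of $\langle\Phi,M\Phi\rangle$ from the identity in (21), using (10) and (22). The error terms in (22) are $o(h^{p+1})$, so this block is $h^{p+1}\{D_0+o(1)\}$. The other columns of $D_n$ are given by (23). Thus

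$$D_n=\left(\begin{bmatrix}D_1&O(1)\\0&D_0\end{bmatrix}+o(1)\right)\begin{bmatrix}hI&0\\0&h^{p+1}I\end{bmatrix}.$$

The statement about $\det M$ follows from (16) and Lemma 2. Since $p\ge1$, we also have $h^{p+1}D_n^{-1}\to_P\operatorname{diag}(0,D_0^{-1})$. Substitution in (25) gives the limit of the conditional mean.

Finally, multiply (26) by $(nh^{2p+1})^{1/2}$. The first and last terms tend to zero. By Step 4, $(n/h)^{1/2}\langle w,\varepsilon\rangle$ is asymptotically $N(0,\Omega_1)$. The $\mathcal N_0$ block of $\Omega_1$ is $\Omega_0$, because $\gamma=0$ and members of $\mathcal N_0$ have no jumps. ∎
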